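\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\osc}{osc}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ball}{\mathsf B}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Optimal Transport to Weakly Dependent Discrete Graphical Models: Local Potentials and Efficient Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal transport map from a continuous reference to the joint law of $n$ labels, each with $K$ values, is specified by a potential with $K^n$ entries. We prove that this potential inherits the graphical structure of a weakly dependent target. If the interaction strengths $J_{ij}$ of the target satisfy $\max_i\sum_j\sqrt{J_{ij}}\le\eta$, where $\eta$ depends neither on $n$ nor on the graph, then the interactions of the optimal potential obey a bound of the same form. On graphs of bounded degree they decay exponentially with distance. The reference may be Gumbel, with arbitrary single-site terms in the target, or Gaussian, with bounded ones. Such models therefore have exact perturb-and-MAP samplers with single-site noise and an exponentially local energy. For sufficiently weak interactions, we compute the optimal map to any fixed error per label in linear time on every graph of bounded degree. For hidden Markov posteriors in this regime, we recover its entire output with high probability in polynomial time, uniformly in the data. The proof combines a discrete maximum principle with a coupling of neighboring Laguerre cells, which is controlled by volumes of graphic zonotopes.
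\end{abstract}

\section{Introduction}

Many Bayesian models attach a discrete label to each observation. Suppose that the labels $c=(c_i)_{i\in V}\in[K]^V$ form a Markov random field on a graph $G=(V,E)$ with $n$ vertices, and that the observations $Z_i$ are independent given the labels. For fixed model parameters, the posterior has the form
\begin{equation}\label{eq:posterior}
\pi(c)\ \propto\ \prod_{i\in V}p(Z_i\mid c_i)\prod_{\{i,j\}\in E}Q_{ij}(c_i,c_j).
\end{equation}
Hidden Markov models and hidden Potts models are standard examples. Although $\pi$ has $K^n$ atoms, it is specified by $O(nK+|E|K^2)$ numbers.

Li, Han, Wang and Yang \cite{LHWY} propose to represent a posterior by the optimal transport (OT) map from a continuous reference distribution $\mu$. This map is unique and does not depend on an ordering of the variables. For one-hot encoded labels, their Theorem~1 reduces to the semi-discrete formula
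\begin{equation}\label{eq:map}
T^*(x)=\argmax_{c\in[K]^V}\Big\{\sum_{i\in V}x_{i,c_i}+\phi^*(c)\Big\}.
\end{equation}
They identify the $K^n$ entries of $\phi^*$ as the obstacle to using the map, replace the potential by a sum of single-site terms, and name graphical models as a direction for further work. For fixed model parameters, an additive potential generates independent labels, so it cannot reproduce the dependence in \eqref{eq:posterior}. The underlying question is whether \emph{the optimal potential of a graphical model is itself close to a graphical model}.

Triangular maps inherit sparsity from conditional independence \cite{SBM}, but no such mechanism is available for \eqref{eq:map}. The potential solves $K^n$ coupled nonlinear equations, each prescribing the measure of a polyhedron defined by $K^n-1$ inequalities. General semi-discrete methods \cite{AHA,KMT,GCPB} keep one unknown per atom, and computing semi-discrete transport costs to high accuracy is \#P-hard in general \cite{TSK}. Work on OT for dependent sequences includes optimal couplings built from a prescribed local convex function \cite{RS} and optimization within the class of transition couplings \cite{OMN}. Neither determines the structure of $\phi^*$ for a given target.

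The same question arises for \emph{perturb-and-MAP} sampling \cite{PY,TAZ,HJ,LDG}, which uses \eqref{eq:map} with Gumbel noise and a low-order energy in place of $\phi^*$. With the energy $\log\pi$, this sampler is exact for independent labels and is generally inexact otherwise. The exact sampler of \cite{HMJ} uses a sequence of maximizations with rejection. Moreover, low-order energies generate dependence of high order \cite{GHJ}, so it is not evident that a local correction of the energy can make a single maximization exact.

We answer the question for weakly dependent targets. First, we bound every pairwise mixed difference of $\phi^*$ by a sum over paths in the interaction graph of $\pi$, with constants independent of $n$ and of the graph (Theorem~\ref{thm:main}). Second, we show that potentials of finite range approximate both $T^*$ and $\pi$ with an error exponentially small in the range (Theorem~\ref{thm:range}). Third, we compute $T^*$ to a fixed error per label in linear time on graphs of bounded degree, and to a small error probability for the whole configuration in polynomial time on chains (Theorem~\ref{thm:alg}). To our knowledge, these are the first results of this kind for semi-discrete OT to a dependent target with exponentially many atoms.

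There are two restrictions. Continuous model parameters are held fixed, and the interactions must be below a constant that we do not optimize. Markov chain samplers already mix rapidly in this regime. Our results concern the optimal map, which those samplers do not provide.

Section~\ref{sec:background} sets up the transport problem. Section~\ref{sec:main} states the main theorem and the two estimates behind it. Section~\ref{sec:app} derives the consequences for approximation and computation, and Section~\ref{sec:disc} lists what remains open. All proofs are in Appendix~\ref{app:proofs}.

\medskip\noindent{\bf Notation.}
Elements of $V$ are called sites. For $x\in\R^{V\times[K]}$ we put $\ip xc=\sum_i x_{i,c_i}$. We write $x_i\in\R^K$ for the block at site $i$ and $x_{-i}$ for the other blocks. The configuration $c^{i\to a}$ is $c$ with its label at $i$ replaced by $a$. The Hamming distance is $d_H$, and $\osc f=\max f-\min f$. Powers of matrices are matrix powers, and inequalities between matrices are entrywise.

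\section{Discrete Targets and Optimal Transport Theory}\label{sec:background}

\subsection{Transport maps for many labels}

A \emph{potential} is a function $\phi:[K]^V\to\R$. It defines the map $T_\phi(x)=\argmax_c\{\ip xc+\phi(c)\}$, with ties broken lexicographically, and the law $\pi_\phi=(T_\phi)_\#\mu$. The set of $x$ at which $b$ is a maximizer is the \emph{Laguerre cell} of $b$. The coordinates of $X\sim\mu$ are independent, and are either all standard Gumbel or all standard Gaussian. Thus the maximizer is almost surely unique and $\pi_\phi$ is positive. One-hot encodings all have the same norm, so minimizing the quadratic cost means maximizing $\E\ip XY$ over couplings of $X\sim\mu$ and $Y\sim\pi$.

\begin{lemma}[The optimal potential]\label{lem:exist}
For every positive $\pi$ there is a potential $\phi^*$, unique up to an additive constant, with $\pi_{\phi^*}=\pi$. It minimizes the convex function
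\begin{equation}\label{eq:dual}
\mathcal S(\phi)=\E_\mu\max_c\{\ip Xc+\phi(c)\}-\E_\pi\phi,
\end{equation}
and $T^*=T_{\phi^*}$ is the unique OT map. Modulo constants, $\phi^*$ depends continuously on $\pi$.
\end{lemma}

This lemma is classical \cite{Brenier,AHA}. We include a short proof for our setting.

\subsection{Measuring interactions}

For a function $f$ of the labels and sites $i\ne j$, define
\begin{align*}
\delta_if&=\max_{c,a}|f(c^{i\to a})-f(c)|,\\
\delta_{ij}f&=\max_{c,a,a'}|f(c^{i\to a,\,j\to a'})-f(c^{i\to a})-f(c^{j\to a'})+f(c)|,
\end{align*}
and set $\delta_{ii}f=0$. The \emph{interaction strengths} of the target are $J_{ij}=\delta_{ij}\log\pi$. Thus $J_{ij}=0$ exactly when $c_i$ and $c_j$ are conditionally independent given the other labels. Interactions of any order are allowed. In \eqref{eq:posterior}, the numbers $J_{ij}$ do not depend on the data.

We treat two cases at once.
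\begin{itemize}
\item[(A)] The reference is Gumbel, and $\pi$ is positive.
\item[(B)] The reference is Gaussian, and $\pi$ is positive with $\max_i\delta_i\log\pi\le H$.
\end{itemize}
Unless stated otherwise, constants depend only on $K\ge2$ in case (A), and only on $K$ and $H$ in case (B). The value of $C$ may change from line to line.

\section{Optimal Transport to Graphical Models}\label{sec:main}

\subsection{Locality of the optimal potential}

Let $R$ be the matrix with entries $R_{ij}=\sqrt{J_{ij}}$, and put $\|R\|=\max_i\sum_jR_{ij}$.

\begin{theorem}\label{thm:main}
There are constants $\eta,C_0>0$, with $C_0\eta\le1/4$, such that the following holds for every finite $V$. If $\|R\|\le\eta$, then for all $i\ne j$,
\begin{equation}\label{eq:main}
\sqrt{\delta_{ij}\phi^*}\ \le\ C_0\,\eta\sum_{m\ge1}\frac1{m^2}\big((R/\eta)^m\big)_{ij}.
\end{equation}
In particular, $\max_i\sum_j\sqrt{\delta_{ij}\phi^*}\le2C_0\|R\|$.
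\end{theorem}

Suppose that $G$ has degrees at most $\Delta\ge2$, that $J_{ij}\le J$ on its edges, and that $J_{ij}=0$ otherwise. We call this the \emph{graphical setting}. Let $d$ be the graph distance and put
\[
\vartheta=\Delta\sqrt J/\eta .
\]
The row sums of $(R/\eta)^m$ are at most $\vartheta^m$, and its $(i,j)$ entry vanishes when $d(i,j)>m$. If $\vartheta<1$, Theorem~\ref{thm:main} therefore gives, for every integer $r\ge0$,
\begin{equation}\label{eq:tail}
\sum_{j:\,d(i,j)>r}\sqrt{\delta_{ij}\phi^*}\le\tfrac12\vartheta^{r+1},
\qquad\text{and hence}\qquad
\delta_{ij}\phi^*\le\Big(\frac{\Delta^2J}{\eta^2}\Big)^{d(i,j)} .
\end{equation}
These bounds hold at every configuration, including exponentially unlikely ones.

\begin{remark}[Exact perturb-and-MAP]
In case (A), a single maximization with $nK$ Gumbel variables and the exponentially local energy $\phi^*$ samples $\pi$ exactly. This energy differs from $\log\pi$ already at first order. By Lemma~\ref{lem:rates} below, the derivative of $\phi\mapsto\log\pi_\phi$ at an additive potential is $f\mapsto\sum_i(f-\E_if)$, where $\E_i$ averages over the label at $i$. A centered pair interaction in the energy is thus doubled in the law.
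\end{remark}

\subsection{The two estimates behind the theorem}

A \emph{profile} is a symmetric nonnegative matrix $N$ with $N^2\le N$. Given a profile, put $w_{ij}=(N_{ij})^2$. Then
\begin{equation}\label{eq:profile}
\sum_jw_{ij}\le1,\qquad w^2\le w .
\end{equation}
The first inequality follows from $(N_{ii})^2\le\sum_jw_{ij}\le N_{ii}$. The second holds because a sum of squares of nonnegative numbers is at most the square of their sum.

In case (B), put $H_0=2\sqrt{H+\log K}>1$. A potential $\chi$ on a subset of the sites is \emph{$\eps$-weak} if $\sum_j\delta_{ij}\chi\le\eps$ for all $i$ and, in case (B), $\delta_i\chi\le3H_0$ for all $i$. It is \emph{$(\eps,w)$-weak} if also $\delta_{ij}\chi\le\eps w_{ij}$. Both properties survive convex combinations and the fixing of labels. Below, $\eps_0>0$ is a sufficiently small constant. No constant depends on the profile.

\begin{lemma}[Indirect influence is of second order]\label{lem:indirect}
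Let $\phi$ be $(\eps,w)$-weak with $\eps\le\eps_0$, and let $k\ne\ell$. If $\delta_{k\ell}\phi=0$, then $\delta_{k\ell}\log\pi_\phi\le C\eps^2w_{k\ell}$.
\end{lemma}

\begin{lemma}[Maximum principle]\label{lem:max}
Let $\phi$ be $(\eps,w)$-weak with $\eps\le\eps_0/3$. In case (B), assume $\max_i\delta_i\phi\le H_0$. Then for all $k\ne\ell$,
\[
\delta_{k\ell}\phi\le C\,\delta_{k\ell}\log\pi_\phi+C\eps^2w_{k\ell}.
\]
\end{lemma}

The error in Lemma~\ref{lem:max} is quadratic in $\eps$ and has exactly the assumed profile. We can therefore deform a product law into $\pi$ without leaving the class of weak potentials. The difficulty lies in Lemma~\ref{lem:indirect}. It compares the measures of four cells, which are typically exponentially small, to a relative accuracy that must not deteriorate with $n$.

Several ingredients have precedents. Examining the point where a second difference of the potential is largest is Caffarelli's method \cite{Caf}, although we use neither concavity nor a differential equation. Our stability lemma for maximizers is a recursion of Dobrushin's type \cite{Dob}, related to correlation decay in random optimization \cite{GGW}. The derivative formula is the facet formula of semi-discrete OT \cite{KMT}, written one site at a time. Exchanging two independent copies along a random cluster goes back to van den Berg \cite{vdB}. Here the clusters are formed by violated cell inequalities, which can involve arbitrarily many sites. We show that each violation confines the noise to a graphic zonotope, whose volume is a sum over spanning trees.

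\section{Applications in Bayesian Inference}\label{sec:app}

This section takes place in the graphical setting. Let $\Ball_r(i)$ be the ball of radius $r$ around $i$, and put $n_r=\max_i|\Ball_r(i)|\le\Delta^{r+1}$.

\subsection{Transport classes of finite range}

A potential has \emph{range $r$} if it is a sum over $i$ of functions of the labels in $\Ball_r(i)$. It is stored in at most $nK^{n_r}$ numbers. Range zero is the mean-field transport class of \cite{LHWY} with the continuous parameters removed.

\begin{theorem}\label{thm:range}
Assume $\vartheta<1$, let $r\ge0$, and let $X\sim\mu$.
\begin{itemize}
\item[(a)] If $X'$ is obtained by resampling $X$ outside $\Ball_r(i)$, then $\PP\{T^*(X)_i\ne T^*(X')_i\}\le C\vartheta^{2r+2}$.
\item[(b)] There is a potential $\phi^{(r)}$ of range $r$ such that
\[
\max_i\PP\{T_{\phi^{(r)}}(X)_i\ne T^*(X)_i\}\le C\vartheta^{r+1},
\qquad
\max_c\Big|\log\frac{\pi_{\phi^{(r)}}(c)}{\pi(c)}\Big|\le Cn\vartheta^{r+1}.
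\]
\end{itemize}
\end{theorem}

In particular, the Kullback--Leibler objective of \cite{LHWY} has infimum at most $Cn\vartheta^{r+1}$ over potentials of range $r$.

\subsection{Computing the optimal map}

Fix a configuration $o$, and let $\omega_i(a)=\log\{\pi(o^{i\to a})/\pi(o)\}$. These log-odds do not involve the normalizing constant. We count real arithmetic operations and draws of scalar noise at unit cost.

\begin{theorem}\label{thm:alg}
There are $J_0>0$ and $C$, which may also depend on $\Delta$, such that the following holds. For $J\le J_0$ and $\alpha\in(0,1/2)$, there are an integer $r\le C\log(1/\alpha)$ and a randomized algorithm that returns a map $\widehat T$ with
\[
\E\,d_H\big(\widehat T(X),T^*(X)\big)\le\alpha n,
\]
where $X\sim\mu$ is independent of the training. The algorithm receives $G$, independent draws from $\pi$ and, in case (A), the log-odds $\omega_i$. Training, and each evaluation of $\widehat T$, take at most $n\,\alpha^{-C}K^{2n_r}$ operations.
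\end{theorem}

The algorithm applies stochastic gradient descent to \eqref{eq:dual}, as in \cite{PY,GCPB}. Theorem~\ref{thm:main} supplies a small convex set of potentials that contains a near-minimizer, and on which the maximization can be done locally.

For fixed $\alpha$ the cost is linear in $n$. Replacing $\alpha$ by $\alpha/n$ gives $\PP\{\widehat T(X)\ne T^*(X)\}\le\alpha$. On subgraphs of $\mathbb Z^D$, the cost of this stronger guarantee is $\exp\{O(\log^D(n/\alpha))\}$.

\subsection{Hidden Markov models}

Let $G$ be a path, let the initial law and the emission densities be positive, and let $Q$ be a positive transition matrix. Then one may take
\[
J=\max_{a,a',e,e'}\log\frac{Q(a,a')\,Q(e,e')}{Q(a,e')\,Q(e,a')}.
\]
With a Gumbel reference, the condition $J\le J_0$ involves only $Q$ and $K$. The following conclusions therefore hold for every data sequence.

The $i$th term of the potential constructed in Theorem~\ref{thm:range} depends only on $c_{i-r},\dots,c_i$. Choosing $r$ minimal with $Cn\vartheta^{r+1}\le\alpha$ gives a potential with at most
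\[
nK\,(Cn/\alpha)^{\log K/\log(1/\vartheta)}
\]
entries, in place of $K^n$. Its map is evaluated by the Viterbi algorithm and equals $T^*(X)$ with probability at least $1-\alpha$. It reproduces the posterior probability of every label sequence within a factor $e^{\pm\alpha}$.

Exact posterior draws come from forward filtering and backward sampling, and $n_r\le2r+1$. Theorem~\ref{thm:alg} thus computes, in $(n/\alpha)^{O(1)}$ operations, a map that agrees with $T^*$ on all $n$ labels with probability at least $1-\alpha$.

\section{Discussion}\label{sec:disc}

For weakly dependent labels, the exponential size of the optimal potential does not prevent its approximation or computation. The additive transport class is the first member of a hierarchy that converges geometrically to the optimal map.

Some weak dependence assumption is necessary. Theorem~\ref{thm:range}(a) forces correlations to decay with distance. This fails for the ferromagnetic Ising model on random $\Delta$-regular graphs once $J$ exceeds a constant multiple of $1/\Delta$ \cite{MMS}. Our proof reaches $J$ of order $\Delta^{-2}$, and we do not know whether order $\Delta^{-1}$ suffices. The square roots enter only in \eqref{eq:jump}.

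Three other questions remain open here: whether locality holds for every positive Markov chain, whether a Gaussian reference tolerates unbounded single-site terms, and how the result extends to joint transport of the labels and a continuous parameter.

\begin{thebibliography}{99}\small

\bibitem{AHA} F.~Aurenhammer, F.~Hoffmann and B.~Aronov. Minkowski-type theorems and least-squares clustering. \emph{Algorithmica}, 20, 1998.

\bibitem{Brenier} Y.~Brenier. Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.}, 44, 1991.

\bibitem{Caf} L.~A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.}, 214, 2000.

\bibitem{Dob} R.~L. Dobrushin. Prescribing a system of random variables by conditional distributions. \emph{Theory Probab. Appl.}, 15, 1970.

\bibitem{GGW} D.~Gamarnik, D.~A. Goldberg and T.~Weber. Correlation decay in random decision networks. \emph{Math. Oper. Res.}, 39, 2014.

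\bibitem{GHJ} A.~Gane, T.~Hazan and T.~Jaakkola. Learning with maximum a-posteriori perturbation models. In \emph{AISTATS}, 2014.

\bibitem{GCPB} A.~Genevay, M.~Cuturi, G.~Peyr\'e and F.~Bach. Stochastic optimization for large-scale optimal transport. In \emph{NeurIPS}, 2016.

\bibitem{HJ} T.~Hazan and T.~Jaakkola. On the partition function and random maximum a-posteriori perturbations. arXiv:1206.6410, 2012.

\bibitem{HMJ} T.~Hazan, S.~Maji and T.~Jaakkola. On sampling from the Gibbs distribution with random maximum a-posteriori perturbations. arXiv:1309.7598, 2013.

\bibitem{KMT} J.~Kitagawa, Q.~M\'erigot and B.~Thibert. Convergence of a Newton algorithm for semi-discrete optimal transport. \emph{J. Eur. Math. Soc.}, 21, 2019.

\bibitem{LDG} M.~L\'azaro-Gredilla, A.~Dedieu and D.~George. Perturb-and-max-product: sampling and learning in discrete energy-based models. arXiv:2111.02458, 2021.

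\bibitem{LHWY} K.~Li, W.~Han, Y.~Wang and Y.~Yang. An optimal transport-based generative model for Bayesian posterior sampling. arXiv:2504.08214, 2025.

\bibitem{MMS} A.~Montanari, E.~Mossel and A.~Sly. The weak limit of Ising models on locally tree-like graphs. \emph{Probab. Theory Related Fields}, 152, 2012.

\bibitem{OMN} K.~O'Connor, K.~McGoff and A.~B. Nobel. Optimal transport for stationary Markov chains via policy iteration. arXiv:2006.07998, 2020.

\bibitem{PY} G.~Papandreou and A.~L. Yuille. Perturb-and-MAP random fields: using discrete optimization to learn and sample from energy models. In \emph{ICCV}, 2011.

\bibitem{RS} L.~R\"uschendorf and T.~Sei. On optimal stationary couplings between stationary processes. arXiv:1108.4086, 2011.

\bibitem{She} G.~C. Shephard. Combinatorial properties of associated zonotopes. \emph{Canad. J. Math.}, 26, 1974.

\bibitem{SBM} A.~Spantini, D.~Bigoni and Y.~Marzouk. Inference via low-dimensional couplings. \emph{J. Mach. Learn. Res.}, 19, 2018.

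\bibitem{TAZ} D.~Tarlow, R.~P. Adams and R.~S. Zemel. Randomized optimum models for structured prediction. In \emph{AISTATS}, 2012.

\bibitem{TSK} B.~Ta\c{s}kesen, S.~Shafieezadeh-Abadeh and D.~Kuhn. Semi-discrete optimal transport: hardness, regularization and numerical solution. \emph{Math. Program.}, 199, 2023.

\bibitem{vdB} J.~van den Berg. A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. \emph{Comm. Math. Phys.}, 152, 1993.

\bibitem{Zin} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.

\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

We decrease $\eps_0$ finitely many times without further comment.

\subsection{Proof of Lemma~\ref{lem:exist}}

The function $\mathcal S$ is convex, is invariant under adding constants, and has the continuous gradient $\pi_\phi-\pi$. Since $\E\ip Xc$ does not depend on $c$,
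\[
\mathcal S(\phi)\ge\E\ip Xc+(\min\pi)\osc\phi .
\]
Hence a minimizer $\phi^*$ exists, and $\pi_{\phi^*}=\pi$. Every coupling satisfies $\E\ip XY\le\mathcal S(\phi^*)$, with equality exactly when $Y=T_{\phi^*}(X)$ almost surely.

Suppose that $\phi-\phi^*$ is not constant, and let $A$ be the set where it is largest. The maximum of $\ip xc+\phi^*(c)$ over $A$, minus its maximum over the complement, is continuous in $x$ and takes both signs. Replacing $\phi^*$ by $\phi$ increases this difference by at least a positive constant. Since $\mu$ has full support, $\pi_\phi(A)>\pi(A)$. This proves uniqueness. Finally, the displayed inequality and $\mathcal S(\phi^*)\le\mathcal S(0)$ bound $\osc\phi^*$ locally uniformly in $\pi$. Continuity follows from compactness and uniqueness. \qed

\subsection{Three preliminary lemmas}

Let $\xi\in\R^K$ be the noise at one site. For $F\in\R^K$ and labels $a\ne e$, put
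\[
\mathcal R_e(F)=\{\xi:\xi_e+F_e\ge\xi_s+F_s\ \text{for all }s\},\qquad
\Psi_e(F)=\PP\{\xi\in\mathcal R_e(F)\},\qquad
\rho_{ea}=-\partial_a\log\Psi_e\ge0 .
\]
In case (A), every $F$ is called \emph{admissible}. In case (B), admissibility means $\osc F\le3H_0$.

\begin{lemma}[One site]\label{lem:site}
There is a constant $\Lambda\ge1$ such that, for admissible $F,F'$ and $a\ne e$, the following hold.
\begin{itemize}
\item[(a)] $\rho_{ea}(F)\le\Lambda$, and both $\rho_{ea}$ and $\log\Psi_e$ change by at most $\Lambda\osc(F-F')$ from $F$ to $F'$.
\item[(b)] $\rho_{ae}(F)+\rho_{ea}(F)+\sum_{s\ne a,e}\min\{\rho_{as}(F),\rho_{es}(F)\}\ge1/\Lambda$.
\item[(c)] The difference of any two distinct coordinates of $\xi$ has density at most $\Lambda$, both unconditionally and conditionally on $\mathcal R_e(F)$.
\end{itemize}
\end{lemma}

\begin{proof}
In case (B), the functions $\Psi_e$ and $\rho_{ea}$ are smooth and positive, and the admissible set is convex and compact modulo constants. All three claims follow.

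In case (A), $\Psi_a(F)=e^{F_a}/\sum_se^{F_s}$ and $\rho_{ea}=\Psi_a$. This gives (a), and the sum in (b) equals one. Unconditional differences are logistic. The variables $E_a=\exp(-\xi_a)/\Psi_a$ are independent exponentials with rates $\Psi_a$, and $\mathcal R_e(F)$ is the event that $E_e$ is the smallest. Given this event, $E_e$ is standard exponential, and the excesses $E_a-E_e$ are exponentials with rates $\Psi_a$, independent of each other and of $E_e$. For $a\ne e$, the density of $\log E_a$ given the other variables therefore takes values $u\exp(u_0-u)$ with $u\ge u_0=\Psi_aE_e$. These are at most $1+E_e$. Averaging bounds the density of $\xi_a-\xi_{a'}$ by $2$ for every $a'\ne a$.
\end{proof}

Let $\chi$ be a potential on a set $U$ of sites. For $i\in U$, define
\[
F_{i,a}(x)=\max_{c:\,c_i=a}\Big\{\sum_{j\ne i}x_{j,c_j}+\chi(c)\Big\},
\]
and let $T^{i,a}(x)$ be the maximizer. Neither depends on $x_i$. Write $\chi(a,\cdot)$ for the potential on $U\setminus\{i\}$ obtained by fixing $c_i=a$. With $h=\chi(a,\cdot)-\chi(a',\cdot)$ and $\chi_t=\chi(a',\cdot)+th$, differentiating the maximum in $t$ gives
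\begin{equation}\label{eq:env}
F_{i,a}(x)-F_{i,a'}(x)=\int_0^1h\big(T_{\chi_t}(x_{-i})\big)\,dt,
\qquad |h|\le\delta_i\chi,\quad\delta_jh\le\delta_{ij}\chi .
\end{equation}
Consequently, if $\chi$ is $\eps$-weak, then $F_i=(F_{i,a})_a$ is admissible and
\begin{equation}\label{eq:close}
\osc\big(F_i(x)-\chi(b^{i\to\cdot})\big)\le\eps\qquad\text{for all }x,b .
\end{equation}

Up to a null set, the cell of $b$ is $\{T^{i,b_i}=b\}\cap\{x_i\in\mathcal R_{b_i}(F_i)\}$. Hence
\begin{equation}\label{eq:cell}
\pi_\chi(b)=\E_\mu\big[\mathbf 1\{T^{i,b_i}=b\}\,\Psi_{b_i}(F_i)\big].
\end{equation}
Let $\mu_{\chi,b}$ be $\mu$ conditioned on this cell, with expectation $\E_{\chi,b}$. Under $\mu_{\chi,b}$ and given $x_{-i}$, the block $x_i$ is distributed as $\xi$ conditioned on $\mathcal R_{b_i}(F_i)$. For $\eps$-weak $\chi$, Lemma~\ref{lem:site}(c) applies to this conditional law.

Let $u$ be a nonnegative vector. We call a pair $(X^0,X^1)$ of random noise vectors \emph{$u$-close} if, for every $j$, there is an event $G_j$ with $\PP(G_j^c)\le u_j$ on which $X^0_j=X^1_j$, and
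\begin{equation}\label{eq:uclose}
\PP\big(G_j\cap\{X^0_{j,a}-X^0_{j,a'}\in I\}\bigm|X^0_{-j},X^1_{-j}\big)\le4\Lambda|I|
\end{equation}
for all $a\ne a'$ and all intervals $I$. This property passes to subsets of the sites. A pair $(X,X)$ is $0$-close if $X\sim\mu$, or if $X\sim\mu_{\chi,b}$ with $\chi$ an $\eps$-weak potential.

\begin{lemma}[Stability of maximizers]\label{lem:stab}
Put $C_1=1+4\Lambda K^2$. Let $M$ be a nonnegative matrix with row sums at most $1/(2C_1)$, and let $(X^0,X^1)$ be $u$-close. If $\delta_{ij}\chi^0\le M_{ij}$ and $\delta_j(\chi^1-\chi^0)\le u_j$ for all $i,j$, then
\[
\PP\{T_{\chi^0}(X^0)_j\ne T_{\chi^1}(X^1)_j\}\le v_j,
\qquad v=C_1\sum_{m\ge0}(C_1M)^mu .
\]
\end{lemma}

\begin{proof}
We use induction on the number of sites, starting from the empty set. Deleting a site can only decrease $v$. Fix $j$. For $a\ne a'$, let $D^\theta_{aa'}$ be $F_{j,a}-F_{j,a'}$ computed from $(\chi^\theta,X^\theta)$. On $G_j$, a disagreement at $j$ forces some $X^0_{j,a'}-X^0_{j,a}$ to lie between $D^0_{aa'}$ and $D^1_{aa'}$. By \eqref{eq:uclose}, the probability of a disagreement is at most
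\[
u_j+4\Lambda\sum_{a<a'}\E|D^1_{aa'}-D^0_{aa'}| .
\]
Apply \eqref{eq:env} to both potentials. The resulting functions satisfy $|h^1-h^0|\le u_j$ and $\delta_ih^0\le M_{ji}$. For each $t$, the pair $(\chi^0_t,\chi^1_t)$ satisfies the hypotheses on the remaining sites. The induction hypothesis gives $\E|D^1_{aa'}-D^0_{aa'}|\le u_j+(Mv)_j$. The probability is therefore at most $C_1\{u_j+(Mv)_j\}=v_j$.
\end{proof}

From now on $C_1\eps_0\le1/2$.

\begin{lemma}[Derivatives of cell probabilities]\label{lem:rates}
The function $\chi\mapsto\pi_\chi(b)$ is continuously differentiable. The rates $\lambda_\chi(b,c)=-\partial\log\pi_\chi(b)/\partial\chi(c)$, for $c\ne b$, are nonnegative. For every $f$ and every $a\ne b_i$,
\begin{align}
\frac d{dt}\Big|_{t=0}\log\pi_{\chi+tf}(b)&=\sum_{c\ne b}\lambda_\chi(b,c)\{f(b)-f(c)\},\label{eq:deriv}\\
\sum_{c:\,c_i=a}\lambda_\chi(b,c)f(c)&=\E_{\chi,b}\big[\rho_{b_ia}(F_i)\,f(T^{i,a})\big].\label{eq:russo}
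\end{align}
If $\chi$ is $\eps$-weak with $\eps\le\eps_0$, then
\begin{equation}\label{eq:rates}
\big|\lambda_\chi(b,b^{i\to a})-\rho_{b_ia}\big(\chi(b^{i\to\cdot})\big)\big|\le C\eps,
\qquad
\sum_{c:\,c_i\ne b_i}\lambda_\chi(b,c)\{d_H(b,c)-1\}\le C\eps .
\end{equation}
Finally, for any two potentials, assumed in case (B) to have all $\delta_i$ at most $3H_0$,
\begin{equation}\label{eq:lip}
|\log\pi_\chi(b)-\log\pi_{\chi'}(b)|\le K\Lambda\sum_i\delta_i(\chi-\chi') .
\end{equation}
\end{lemma}

\begin{proof}
If $c_i=a\ne b_i$, then $\chi(c)$ enters \eqref{eq:cell} only through $F_{i,a}$. This quantity is Lipschitz in $\chi(c)$, with derivative $\mathbf 1\{T^{i,a}=c\}$ almost surely. Dominated convergence gives \eqref{eq:russo} and the continuity of the partial derivative in $\chi$. Invariance under adding constants gives the derivative in $\chi(b)$, and hence \eqref{eq:deriv}.

Under $\mu_{\chi,b}$ we have $T^{i,b_i}=b$. Apply Lemma~\ref{lem:stab} to $\chi(b_i,\cdot)$ and $\chi(a,\cdot)$ with identical noise, the symmetric matrix $M=(\delta_{jj'}\chi)$, and $u_j=\delta_{ij}\chi$. Summing over $j\ne i$ gives $\E_{\chi,b}\,d_H(T^{i,a},b)\le1+2C_1\eps$. Together with \eqref{eq:russo}, \eqref{eq:close} and Lemma~\ref{lem:site}(a), this proves \eqref{eq:rates}.

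For \eqref{eq:lip}, integrate \eqref{eq:deriv} along the segment between the potentials. Use $|f(b)-f(c)|\le\sum_{i:\,c_i\ne b_i}\delta_if$, and note that the rates of all $c$ with $c_i\ne b_i$ sum to at most $K\Lambda$.
\end{proof}

\subsection{Coupling two neighboring cells}

\begin{lemma}\label{lem:couple}
Let $\chi$ be $(\eps,w)$-weak with $\eps\le\eps_0$, and let $b^0,b^1$ differ only at $\ell$. There is a $u$-close pair with $X^\theta\sim\mu_{\chi,b^\theta}$ for $\theta=0,1$, where $u_\ell=1$ and $u_j=C\eps w_{j\ell}$ for $j\ne\ell$.
\end{lemma}

\begin{proof}
Write $b_j$ for the common label at $j\ne\ell$. Put $M_{ij}=\eps w_{ij}$ and $M(B,B')=\sum_{i\in B,\,j\in B'}M_{ij}$.

A \emph{$\theta$-move} consists of a nonempty set $A$ of sites and labels $c_j\ne b^\theta_j$ for $j\in A$. Given a noise vector $x$ and $B\subseteq A$, the \emph{slack} $s^\theta(B)$ is the loss in $\ip x\cdot+\chi$ when the labels of $b^\theta$ on $B$ are replaced by those of $c$. Thus $s^\theta(\emptyset)=0$, and
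\[
s^\theta(B)=\sum_{j\in B}z_j+\text{a term not involving }x,
\qquad z_j=x_{j,b^\theta_j}-x_{j,c_j}.
\]
The vector $x$ lies in the cell of $b^\theta$ exactly when all slacks of all $\theta$-moves are nonnegative. Telescoping gives
\begin{align}
|s^\theta(B\cup B')-s^\theta(B)-s^\theta(B')|&\le M(B,B')&&\text{if }B\cap B'=\emptyset,\label{eq:slack1}\\
|s^0(B)-s^1(B)|&\le M(B,\{\ell\})&&\text{if }\ell\notin B.\label{eq:slack2}
\end{align}

\medskip\noindent{\bf Step 1: The coupling.}
Take independent $Y^\theta\sim\mu_{\chi,b^\theta}$. A \emph{$\theta$-hybrid} is a vector $x$ with $x_\ell=Y^\theta_\ell$ and $x_j\in\{Y^0_j,Y^1_j\}$ for $j\ne\ell$. A $\theta$-move on $A$ is \emph{critical} for a $\theta$-hybrid if $s^\theta(A)<0$ and $s^\theta(B)\ge0$ for every proper subset $B$ of $A$.

Each critical move, for any $\theta$ and any $\theta$-hybrid, defines a \emph{bond}. The bond is $A\cup\{\ell\}$ if $\ell\notin A$ and $s^{1-\theta}(B)\ge0$ for all $B\subseteq A$, with the same labels and noise. Otherwise the bond is $A$. Let $W$ consist of $\ell$ and all sites joined to it by a chain of intersecting bonds.

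Exchange $Y^0_j$ and $Y^1_j$ at every $j\notin W$. This leaves the collections of hybrids unchanged, so it preserves $W$ and is an involution. It also keeps each vector in its cell. To see this, suppose that the new $\theta$th vector lies outside the cell of $b^\theta$. It then has a critical move, whose support $A$ is contained in $W$ or disjoint from $W$. In the first case the vector equals $Y^\theta$ on $A$, so the slack cannot be negative. In the second it equals $Y^{1-\theta}$ on $A$, so the bond is $A\cup\{\ell\}$ and $A\subseteq W$. Both cases are contradictory.

On each event $\{W=S\}$ the exchange is a permutation of coordinates that preserves $\mu\otimes\mu$. Hence it preserves the law of $(Y^0,Y^1)$. Set $X^0=Y^0$, and let $X^1$ equal $Y^1$ on $W$ and $Y^0$ elsewhere. These vectors have the required laws.

\medskip\noindent{\bf Step 2: The density bound.}
Take $G_j=\{j\notin W\}$, and fix $j\ne\ell$. Put
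\[
\bar F_a=\max_c\{\chi(c^{j\to a})-\chi(c^{j\to b_j})\},
\]
which defines an admissible vector. Call a block at $j$ \emph{safe} if it lies in the interior of $\mathcal R_{b_j}(\bar F)$. Removing a site with a safe block from a move lowers the slack. Hence no bond contains $j$ if both $Y^0_j$ and $Y^1_j$ are safe.

By \eqref{eq:env}, $F_{j,a}-F_{j,b_j}\in[\bar F_a-\eps,\bar F_a]$. Given $Y_{-j}=(Y^0_{-j},Y^1_{-j})$, the two blocks are therefore independently safe, each with probability at least $e^{-\Lambda\eps}\ge1/2$. Thus $\PP(G_j\mid Y_{-j})\ge1/4$.

Bonds that avoid $j$ are determined by $Y_{-j}$. On $G_j$, the set $W$ is therefore a function of $Y_{-j}$. It follows that on $G_j$, conditionally on $(Y_{-j},W)$, each difference of coordinates of $Y^0_j$ has density at most $4\Lambda$. Since $(Y_{-j},W)$ determines $(X^0_{-j},X^1_{-j})$, we obtain \eqref{eq:uclose}.

\medskip\noindent{\bf Step 3: A bond confines the noise.}
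For disjoint nonempty sets $B,S$ with $\ell\notin B$, let $\mathcal E(B,S)$ be the event that, for some $\theta$, some $\theta$-move on $B$ and some hybrid,
\begin{equation}\label{eq:confine}
0\le s^\theta(B')\le M\big(B',\,S\cup(B\setminus B')\big)\qquad\text{for all }B'\subseteq B .
\end{equation}
This event increases with $S$. For a critical move on $A$ and a nonempty proper subset $B'$, inequality \eqref{eq:slack1} gives
\[
0\le s^\theta(B')\le s^\theta(B')+s^\theta(A\setminus B')\le M(B',A\setminus B').
\]
The upper bound $s^\theta(B')\le M(B',A\setminus B')$ also holds for $B'=A$. We obtain two facts about a bond $D$.
\begin{itemize}
\item If $\ell\notin D$, then $\mathcal E(D\setminus S,S)$ occurs for every nonempty proper subset $S$ of $D$.
\item If $\ell\in D$ and $D\ne\{\ell\}$, then $\mathcal E(D\setminus\{\ell\},\{\ell\})$ occurs. When $\ell$ was added to the support of the move, this follows by using $1-\theta$ in \eqref{eq:confine}, together with \eqref{eq:slack2}.
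\end{itemize}

Suppose that $j\in W\setminus\{\ell\}$. Choose a shortest chain of bonds $D_1,\dots,D_m$ from $\ell$ to $j$. Only $D_1$ contains $\ell$, only $D_m$ contains $j$, and only consecutive bonds intersect. Put
\[
B_0=\{\ell\},\qquad B_1=D_1\setminus\{\ell\},\qquad B_t=D_t\setminus D_{t-1}\quad(2\le t\le m).
\]
These sets are disjoint and nonempty, $j\in B_m$, and $D_t\cap D_{t-1}\subseteq B_{t-1}$ for $t\ge2$. Hence $\bigcap_{t=1}^m\mathcal E(B_t,B_{t-1})$ occurs.

\medskip\noindent{\bf Step 4: Zonotopes and trees.}
Fix such a sequence of sets, and let $q=\sum_{t\ge1}|B_t|$. There are at most $(4K)^q$ choices of the indices $\theta$, the labels, and the copy used at each site. For each choice, the $q$ variables $z_i$ have joint density at most $\Lambda^q$, because each has density at most $\Lambda$ given the noise at all other sites.

For a fixed choice, the vectors $z\in\R^B$ satisfying \eqref{eq:confine} lie in a translate of
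\[
\mathcal Z=\Big\{z:\ \Big|\sum_{i\in B'}z_i\Big|\le M\big(B',S\cup(B\setminus B')\big)\ \text{for all }B'\subseteq B\Big\}.
\]
Consider all edges $\{i,i'\}$ in $B\cup S$ with at least one endpoint in $B$. Extend any $y\in\R^B$ by zero on $S$. Integrating over the positive and negative level sets of $y$ gives
\[
\sum_{i\in B}y_iz_i\le\sum_{\{i,i'\}}M_{ii'}|y_i-y_{i'}|\qquad(z\in\mathcal Z).
\]
The right side is the support function of the zonotope $\sum_{\{i,i'\}}[-M_{ii'},M_{ii'}](\mathbf e_i-\mathbf e_{i'})$. Here $\mathbf e_i$ is a coordinate vector for $i\in B$ and is zero for $i\in S$. So $\mathcal Z$ is contained in this zonotope.

The volume of a sum of segments $[-g,g]$ in $\R^p$ is $2^p$ times the sum of the absolute determinants of all $p$-element subfamilies of the generators \cite{She}. For the vectors $\mathbf e_i-\mathbf e_{i'}$, such a determinant is $\pm1$ if the edges form a spanning tree after $S$ is contracted to a point, and is zero otherwise. Consequently,
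\[
\PP\Big(\bigcap_{t=1}^m\mathcal E(B_t,B_{t-1})\Big)\le(8K\Lambda)^q\prod_{t=1}^m\ \sum_{\mathcal F_t}\ \prod_{\{i,i'\}\in\mathcal F_t}M_{ii'},
\]
where $\mathcal F_t$ ranges over the forests that connect each site of $B_t$ to exactly one site of $B_{t-1}$.

The union of these forests is a tree with $q$ edges that contains $\ell$ and $j$. Mark the edges joining different sets $B_t$. The marked tree determines the sets and the forests, since a site lies in $B_t$ exactly when its path to $\ell$ has $t$ marked edges. With $\bar M=16K\Lambda M$, a union bound gives
\[
\PP(j\in W)\le\sum_{\text{trees }\mathcal T\ni\ell,j}\ \prod_{\{i,i'\}\in\mathcal T}\bar M_{ii'} .
\]
We may assume that $\bar M$ has row sums at most $1/e$. The total weight of the trees rooted at any given site $i$ is then at most $e$. This follows by induction on the depth, from $\prod_{i'}(1+e\bar M_{ii'})\le e$. Decompose $\mathcal T$ into its path from $\ell$ to $j$ and the trees attached to that path. By \eqref{eq:profile},
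\[
\PP(j\in W)\le\sum_{m\ge1}e^{m+1}(\bar M^m)_{\ell j}\le C\eps w_{j\ell}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:indirect}}

Fix labels $a,e$ at $k$. On $U=V\setminus\{k\}$, put $p=\phi(a,\cdot)-\phi(e,\cdot)$ and $\chi_t=\phi(e,\cdot)+tp$. Then $\delta_jp\le\eps w_{kj}$, and $p$ does not depend on the label at $\ell$. By \eqref{eq:cell}, for $b\in[K]^U$,
\begin{equation}\label{eq:odds}
\log\frac{\pi_\phi(a,b)}{\pi_\phi(e,b)}
=\log\frac{\pi_{\chi_1}(b)}{\pi_{\chi_0}(b)}
+\log\E_{\chi_1,b}\Psi_a(F_k)-\log\E_{\chi_0,b}\Psi_e(F_k),
\end{equation}
where $F_k$ is computed from $\phi$. This identity holds for every potential. Let $b^0,b^1$ differ only at $\ell$. We show that each term on the right changes by at most $C\eps^2w_{k\ell}$ from $b^0$ to $b^1$.

For fixed $t$, let $(X^0,X^1)$ be the coupling of Lemma~\ref{lem:couple} for $\chi_t$. By Lemma~\ref{lem:stab} and \eqref{eq:profile}, every $(\eps,w)$-weak potential $\chi'$ on a subset of $U$ satisfies
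\begin{equation}\label{eq:disagree}
\PP\{T_{\chi'}(X^0)_j\ne T_{\chi'}(X^1)_j\}\le C\eps w_{j\ell}\qquad(j\ne\ell).
\end{equation}

\paragraph{Part 1: The last two terms.}
Since $\delta_{k\ell}\phi=0$, equations \eqref{eq:env} and \eqref{eq:disagree} give
\[
\E\osc\big(F_k(X^0)-F_k(X^1)\big)\le C\eps^2\sum_jw_{kj}w_{j\ell}\le C\eps^2w_{k\ell}.
\]
By \eqref{eq:close}, the values of $\Psi_a(F_k)$ lie within a factor $e^{\pm\Lambda\eps}$ of a deterministic positive number. The same is true of $\Psi_e(F_k)$. Lemma~\ref{lem:site}(a), applied with the couplings for $t=1$ and $t=0$, gives the required bounds.

\paragraph{Part 2: The first term.}
Order the sites of $U\setminus\{\ell\}$ so that $w_{i\ell}$ is nondecreasing, and write $j\prec i$ for this order. Change $b$ into $c$ one site at a time in this order, and let $p_i(c)$ be the decrease of $p$ at the step for site $i$. The functions $p_i$ are the same for $b=b^0$ and $b=b^1$, and $p(b)-p(c)=\sum_ip_i(c)$. The function $p_i$ vanishes when $c_i=b_i$. It depends only on $c_i$ and the labels $c_j$ with $j\prec i$, and
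\[
|p_i|\le\eps w_{ki},\qquad\delta_jp_i\le2\eps\min\{w_{ki},w_{kj}\}\quad(j\prec i).
\]
By \eqref{eq:deriv} and \eqref{eq:russo},
\[
\frac d{dt}\log\pi_{\chi_t}(b^\theta)=\sum_{i\in U\setminus\{\ell\}}\ \sum_{s\ne b_i}
\E\big[\rho_{b_is}\big(F_i(X^\theta)\big)\,p_i\big(T^{i,s}(X^\theta)\big)\big],
\]
where $F_i$ and $T^{i,s}$ are computed from $\chi_t$. Only the argument $X^\theta$ depends on $\theta$.

Equations \eqref{eq:env} and \eqref{eq:disagree}, with the trivial bound $1$ for a disagreement at $\ell$, give $\E\osc(F_i(X^0)-F_i(X^1))\le C\eps w_{i\ell}$. The changes of the factors $\rho$ therefore contribute at most $C\eps^2\sum_iw_{ki}w_{i\ell}\le C\eps^2w_{k\ell}$.

For the factors $p_i$, apply \eqref{eq:disagree} to $\chi_t$ with its label at $i$ fixed to $s$. The chosen order gives $w_{j\ell}\le N_{i\ell}N_{j\ell}$ when $j\prec i$. These changes therefore contribute at most
\begin{equation}\label{eq:jump}
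C\eps^2\sum_i\sum_{j\prec i}\min\{w_{ki},w_{kj}\}\,w_{j\ell}
\le C\eps^2\Big(\sum_iN_{ki}N_{i\ell}\Big)^2\le C\eps^2w_{k\ell}.
\end{equation}
Integrating over $t$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:max}}

Put $m=\delta_{k\ell}\phi$, and assume $m>0$. Write configurations as $(s,s',c)$, where $s$ and $s'$ are the labels at $k$ and $\ell$. Choose $a\ne e$, $a'\ne e'$ and $b$ so that $\square\phi=m$, where
\[
\square f=f(a,a',b)-f(e,a',b)-f(a,e',b)+f(e,e',b).
\]
We call these four configurations the corners. Define
\[
g(s,s',c)=\phi(s,s',c)-\phi(e,s',c)-\phi(s,e',c)+\phi(e,e',c),
\qquad \phi_t=\phi-(1-t)g .
\]
Then $|g|\le m$, $g(a,a',b)=m$, and $g$ vanishes whenever $s=e$ or $s'=e'$. The potential $\phi_0$ is a signed sum of three restrictions of $\phi$, and $\delta_{k\ell}\phi_0=0$. Hence every $\phi_t$ with $t\in[0,1]$ is $(3\eps,w)$-weak.

By \eqref{eq:deriv}, $\frac d{dt}\square\log\pi_{\phi_t}$ is the signed sum, over the corners $y$, of
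\[
\sum_{y'\ne y}\lambda_{\phi_t}(y,y')\{g(y)-g(y')\}.
\]
We divide the transitions $y\to y'$ into three classes.

\emph{Transitions that change neither $k$ nor $\ell$.} Their total rate may be of order $n$. They contribute a nonnegative amount at $(a,a',b)$, where $g$ is largest, and zero at the other corners.

\emph{Transitions that change at least two sites, including $k$ or $\ell$.} By \eqref{eq:rates}, they contribute at least $-C\eps m$.

\emph{Transitions that change only $k$ or only $\ell$.} Consider those at $k$. They contribute zero at the two corners with label $e'$ at $\ell$. Put $g_s=g(s,a',b)$ and $F=\phi_t(\cdot,a',b)$. Both $g_s$ and $m-g_s$ are mixed differences of $\phi$ at $(k,\ell)$, so $0\le g_s\le m$. Also $g_a=m$ and $g_e=0$. By \eqref{eq:rates} and Lemma~\ref{lem:site}(b), the other two corners contribute at least
\[
\sum_{s\ne a}\rho_{as}(F)(m-g_s)+\sum_{s\ne e}\rho_{es}(F)\,g_s-C\eps m\ \ge\ \frac m\Lambda-C\eps m .
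\]
The transitions at $\ell$ satisfy the same bound.

For small $\eps_0$, the derivative is thus at least $m/\Lambda$. Integrating, and applying Lemma~\ref{lem:indirect} to $\phi_0$, we get
\[
m/\Lambda\le\square\log\pi_\phi-\square\log\pi_{\phi_0}\le\delta_{k\ell}\log\pi_\phi+C\eps^2w_{k\ell}.
\]
This proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Part 1: First differences in case (B).}
We show that $\delta_i\log\pi_\phi\le H$ implies $\delta_i\phi\le H_0$. Choose labels $a\ne e$ at $i$, and a configuration $b$ of the other sites, with $\phi(a,b)-\phi(e,b)=m=\delta_i\phi$. Let $L$ be the cell of $b$ for $\phi(e,\cdot)$. The cell of $(e,b)$ is contained in $\{x_{-i}\in L,\ x_{i,e}-x_{i,a}\ge m\}$. Since $\phi(s,c)\le\phi(e,c)+m$ for all $s,c$, the cell of $(a,b)$ contains $\{x_{-i}\in L,\ x_{i,a}=\max_sx_{i,s}\}$. Therefore
\[
e^{-H}\le\frac{\pi_\phi(e,b)}{\pi_\phi(a,b)}\le K\,\PP(\xi_1-\xi_2\ge m)\le K\exp(-m^2/4),
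\]
which gives $m\le H_0$.

\paragraph{Part 2: The profile.}
Define
\[
N=\frac1{14}\sum_{m\ge1}\frac{(R/\eta)^m}{m^2},\qquad\beta=(14\eta)^2 .
\]
The series converges because $\|R\|\le\eta$. Since $\sum_{t=1}^{m-1}t^{-2}(m-t)^{-2}\le14m^{-2}$, we have $N^2\le N$. The first term of the series gives $J_{ij}\le\beta w_{ij}$.

\paragraph{Part 3: Deformation from a product law.}
For $t\in[0,1]$, let
\[
\pi_t(c)\ \propto\ \exp\Big\{(1-t)\sum_i\omega_i(c_i)+t\log\pi(c)\Big\},
\]
and let $\phi_t$ be its optimal potential. Then $\delta_{ij}\log\pi_t\le\beta w_{ij}$. In case (B), $\delta_i\log\pi_t\le H$, so Part~1 applies.

By uniqueness, the optimal potential of a product law is the sum of the optimal potentials of its factors. Hence $\phi_0$ is additive. If $i\ne j$ and $w_{ij}=0$, then $i$ and $j$ lie in different components of the interaction graph, and the same observation gives $\delta_{ij}\phi_t=0$ for all $t$.

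Let $\kappa(t)$ be the least nonnegative number with $\delta_{ij}\phi_t\le\kappa(t)w_{ij}$ for all $i,j$. It is continuous by Lemma~\ref{lem:exist}, and $\kappa(0)=0$. Let $C_*$ be the constant of Lemma~\ref{lem:max}, and put $\eps_1=\min\{\eps_0/3,1/(2C_*)\}$. Whenever $\kappa(t)\le\eps_1$, that lemma gives $\kappa(t)\le C_*\beta+C_*\kappa(t)^2$, and hence $\kappa(t)\le2C_*\beta$.

Put $C_0=\sqrt{2C_*}$, and choose $\eta$ so that $2C_*\beta<\eps_1$ and $C_0\eta\le1/4$. By continuity, $\kappa$ never reaches $\eps_1$. Thus $\delta_{ij}\phi^*\le2C_*\beta w_{ij}$, which is \eqref{eq:main}. In particular, $\phi^*$ is $(\eps_0,w)$-weak. Summing \eqref{eq:main} over $j$ and using $\sum m^{-2}<2$ gives the last assertion. \qed

\subsection{Proof of Theorem~\ref{thm:range}}

For (a), apply Lemma~\ref{lem:stab} with $\chi^0=\chi^1=\phi^*$, $M=\eps_0w$ and $u_j=\mathbf 1\{d(i,j)>r\}$. By \eqref{eq:profile}, the probability is at most
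\[
C\sum_{j:\,d(i,j)>r}w_{ij}\le C\Big(\sum_{j:\,d(i,j)>r}N_{ij}\Big)^2\le C\vartheta^{2r+2}.
\]

For (b), enumerate the sites, using the natural order if $G$ is a path. Normalize $\phi^*(o)=0$, and write
\[
\phi^*=\sum_i\phi_i,\qquad\phi_i(c)=\phi^*(c_{\le i},o_{>i})-\phi^*(c_{<i},o_{\ge i}).
\]
Then $\delta_j\phi_i\le\delta_{ij}\phi^*$ for $j\ne i$. Obtain $\phi_i^{(r)}$ from $\phi_i$ by fixing the labels outside $\Ball_r(i)$ to those of $o$, and put $\phi^{(r)}=\sum_i\phi_i^{(r)}$. By \eqref{eq:tail},
\begin{equation}\label{eq:trunc}
\|\phi_i-\phi_i^{(r)}\|_\infty\le\tau_r:=\tfrac14\vartheta^{2r+2}.
\end{equation}
For $j\ne i$, it follows that $\delta_j(\phi_i-\phi_i^{(r)})\le2\min\{\tau_r,\delta_{ij}\phi^*\}$. Therefore
\begin{equation}\label{eq:trunc2}
\delta_j(\phi^*-\phi^{(r)})\le2\tau_r+2\sqrt{\tau_r}\sum_i\sqrt{\delta_{ij}\phi^*}\le\vartheta^{r+1}.
\end{equation}
The first bound in (b) now follows from Lemma~\ref{lem:stab} with $\chi^0=\phi^*$. The second follows from \eqref{eq:lip}, since in case (B) we have $\delta_j\phi^{(r)}\le H_0+1\le3H_0$. \qed

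\subsection{Proof of Theorem~\ref{thm:alg}}

Constants in this proof may depend on $\Delta$. We may take $J=J_0$, and we choose $J_0$ so that $\vartheta$ is small enough for the estimates below. Let $r\ge1$.

\paragraph{Part 1: The search space.}
Let $\mathcal P$ be the box of tables $(\psi_{i,s})_{i\in V,\,0\le s\le r}$, where $\psi_{i,s}$ is a function of the labels in $\Ball_s(i)$, subject to
\[
\|\psi_{i,s}\|_\infty\le\vartheta^{2s}\quad(s\ge1),\qquad
\begin{cases}
\|\psi_{i,0}-\omega_i\|_\infty\le C&\text{in case (A)},\\
\|\psi_{i,0}\|_\infty\le H_0&\text{in case (B)}.
\end{cases}
\]
We identify a point of $\mathcal P$ with the potential $\psi=\sum_{i,s}\psi_{i,s}$.

The box contains $\phi^{(r)}$, with tables $\phi_i^{(0)}$ and $\phi_i^{(s)}-\phi_i^{(s-1)}$. For $s\ge1$ this follows from \eqref{eq:tail}. For $s=0$ it follows from $\delta_i\phi^*\le H_0$ in case (B). In case (A), the first term on the right of \eqref{eq:odds} is bounded by \eqref{eq:lip}. By \eqref{eq:close}, the remaining terms equal $\phi^*(a,b)-\phi^*(e,b)$ up to a constant error. Thus $\|\phi_i^{(0)}-\omega_i\|_\infty\le C$.

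Every $\psi\in\mathcal P$ satisfies
\begin{equation}\label{eq:box}
\sum_{j'}2^{d(j,j')}\delta_{jj'}\psi\le4\sum_{s\ge1}n_s^2\,4^s\vartheta^{2s}\le\eps_0 ,
\end{equation}
and in case (B) also $\delta_j\psi\le2H_0+1$. Thus $\psi$ is $\eps_0$-weak. The widths of the box and \eqref{eq:trunc2} give $\delta_j(\psi-\phi^*)\le C$.

\paragraph{Part 2: Local maximization.}
Define $\widetilde T_\psi(x)_j$ by fixing all labels outside $\Ball_r(j)$ to those of $o$, maximizing over the remaining labels by enumeration, and reporting the label at $j$. Fixing those labels is equivalent to replacing the noise at their sites by suitable deterministic vectors. Apply Lemma~\ref{lem:stab} with $M=(\delta_{jj'}\psi)$, taking $u$ to be the indicator of the complement of the ball. By \eqref{eq:box} and the triangle inequality, $((C_1M)^mu)_j\le2^{-m-r}$. Hence
\begin{equation}\label{eq:local}
\PP\{\widetilde T_\psi(X)_j\ne T_\psi(X)_j\}\le C2^{-r}.
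\end{equation}

\paragraph{Part 3: Optimization.}
The gradient of $\mathcal S$ with respect to $\psi_{i,s}$ is the marginal of $\pi_\psi-\pi$ on $\Ball_s(i)$. Estimate it by the point mass at the restriction of $\widetilde T_\psi(X)$ minus the point mass at the restriction of $Y$, using fresh draws $X\sim\mu$ and $Y\sim\pi$. The full gradient estimate has Euclidean norm at most $L=\sqrt{2n(r+1)}$. The box has diameter at most $D=C\sqrt{nK^{n_r}}$. By \eqref{eq:local}, the inner product of the bias with the difference of any two points of the box has absolute value at most
\[
Cn2^{-r}\sum_{s\ge0}n_s\vartheta^{2s}\le Cn2^{-r}.
\]

For any $m$ vectors $g_t$ of norm at most $L$, projected gradient descent with step $D/(L\sqrt m)$ produces iterates with $\sum_t g_t\cdot(\psi^{t}-\psi')\le DL\sqrt m$ for every $\psi'$ in the box \cite{Zin}. Take $m=(r+1)4^rK^{n_r}$ and $\psi'=\phi^{(r)}$, and let $\psi$ be the average iterate. By \eqref{eq:trunc}, $\mathcal S(\phi^{(r)})-\mathcal S(\phi^*)\le2n\tau_r$. Convexity and the bias bound now give
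\begin{equation}\label{eq:gap}
\E\gamma\le Cn2^{-r},\qquad\gamma=\mathcal S(\psi)-\mathcal S(\phi^*).
\end{equation}
The algorithm returns $\widehat T=\widetilde T_\psi$.

\paragraph{Part 4: From the objective to the map.}
Condition on $\psi$. Put $f=\psi-\phi^*$, $\chi_t=\phi^*+tf$ and $q_t(b,c)=\pi_{\chi_t}(b)\lambda_{\chi_t}(b,c)$. Each $\chi_t$ with $t\in[0,1]$ is $\eps_0$-weak. The numbers $-q_t(b,c)$ are off-diagonal entries of the Hessian of $\mathcal S$, so $q_t$ is symmetric. By \eqref{eq:deriv} and Taylor's formula,
\[
\gamma=\int_0^1(1-t)\,\mathcal D(t)\,dt,\qquad
\mathcal D(t)=\frac{d^2}{dt^2}\mathcal S(\chi_t)=\sum_{b\ne c}q_t(b,c)\,\{f(c)-f(b)\}_+^2 .
\]
Suppose that $T_{\chi_t}(X)=b$ and $T_{\chi_{t+h}}(X)=c\ne b$, where $h>0$. Then, almost surely, $X$ leaves the cell of $b$ when $\chi_t(c)$ alone is raised by $h\{f(c)-f(b)\}_+$. This has probability $h\,q_t(b,c)\{f(c)-f(b)\}_++o(h)$.

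By \eqref{eq:rates} and \eqref{eq:russo}, $\sum_{b\ne c}q_t(b,c)\,d_H(b,c)^2\le Cn$. The Cauchy--Schwarz inequality therefore bounds the upper right derivative of the continuous function $t\mapsto\E\,d_H(T^*(X),T_{\chi_t}(X))$ by $\sqrt{Cn\mathcal D(t)}$. For $\sigma\in(0,1)$, integrate this bound over $[0,1-\sigma]$. Compare $\chi_{1-\sigma}$ with $\chi_1$ by Lemma~\ref{lem:stab}, using $\delta_jf\le C$. This yields
\[
\E\big[d_H(T^*(X),T_\psi(X))\bigm|\psi\big]\le C\sqrt{n\gamma/\sigma}+Cn\sigma .
\]
With $\sigma=2^{-r/3}$, equations \eqref{eq:gap} and \eqref{eq:local} give $\E\,d_H(\widehat T(X),T^*(X))\le Cn2^{-r/3}$. This is at most $\alpha n$ for some $r\le C\log(1/\alpha)$.

Each local maximization examines at most $K^{n_r}$ configurations and involves at most $(r+1)n_{2r}$ tables. Since $n_{2r}\le\Delta^{2r+1}$, one iteration or one evaluation costs at most $n\alpha^{-C}K^{n_r}$ operations. Multiplying by $m$ gives the stated bound. \qed

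\end{document}
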